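# A Telescoping Proof that Newton Steps for Optimal Control Problems are Cheap

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Christianson's theorem on computing Newton directions by Pantoja's algorithm and Automatic Differentiation. The setting is a twice continuously differentiable control problem with $N$ time steps, each having $p$ controls and $q$ states. Arithmetic is taken to be exact.

Unless it meets a singular pivot block, the algorithm returns the Newton direction. The Hessian is positive definite if and only if all the pivot blocks are. Both facts follow by summing two Taylor expansions along the nonlinear trajectory. No preliminary formula for the Hessian is needed, and no auxiliary optimization problem or system of optimality conditions is introduced.

In an explicit cost model for straight-line programs, the work is less than $6(p+q+1)$ evaluations of the target function, plus $p^3/3+p^2(q+1)+2p(q+1)^2+(q+1)^3$ multiply-and-add operations per time step. With checkpointing these bounds roughly double, and the storage falls to $3pN+O(\sqrt N)$ when $p$, $q$ and the size of the program for one step are fixed.

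## 1. Introduction.

Let $x_0\in R^q$ be given, and let controls $u_0,\dots,u_{N-1}\in R^p$ determine states and a target value by

$$x_{i+1}=f_i(x_i,u_i)\quad(0\le i<N),\qquad z=F(x_N),$$

where the $f_i$ and $F$ are twice continuously differentiable. Running costs can be accumulated in an extra state component, so this form includes them. Write $g$ and $H$ for the gradient and Hessian of $z$ with respect to all $Np$ controls at a given point. The Newton direction is the solution $t$ of $Ht=-g$.

Pantoja [10] found a stagewise algorithm for $t$. Christianson's theorem [5] says that this algorithm, implemented with Automatic Differentiation (AD), yields $t$ whenever its pivot blocks are invertible, and always decides whether $H$ is positive definite. The cost is a number of function evaluations independent of $N$, plus a fixed amount of linear algebra per step. The theorem consists of Propositions 3.2 (correctness), 4.2 (cost) and 5.2 (checkpointing) of [5]. We prove all three, under the same numbers.

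The substantial part is correctness, for which [5] refers to a report [4] that we have not seen. The derivations known to us have two stages. First, the Newton equations are shown to be equivalent to an auxiliary problem. This may be a linear-quadratic control problem, as in Dunn and Bertsekas [6] and Roulet *et al* [11], or a sparse Karush–Kuhn–Tucker system [15][12], or the linearized state and adjoint equations, as outlined in [5]. Second, the auxiliary problem is solved by dynamic programming or elimination. Definiteness must then be followed through both stages; see for example the inertia argument in the appendix of [13].

Our proof dispenses with the auxiliary problem. We read the recurrences of the algorithm as Taylor expansions and add them up. The sums show directly that

$$H=L^TCL,\qquad g=L^Tc,$$

with $L$ unit triangular and $C$ block diagonal, while the last step of the algorithm solves $CLt=-c$.

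The ingredients are old. Completing the square in a telescoping sum is classical for linear-quadratic problems (see [1]), and for those problems the Riccati recursion is known to factorize the Hessian [2]. Telescoping an auxiliary function along a nonlinear trajectory is the basis of Krotov's method [9]. Expanding a quadratic function of the next state is the basic step of differential dynamic programming [8]. What we contribute is the use of these devices to identify $g$ and $H$ for the nonlinear problem in a single calculation. The algorithms are those of [10] and [5], and our operation counts follow the plan of [5].

Section 2 fixes the cost model and proves what we need about AD. Section 3 contains the correctness proof, and can be read on its own. Sections 4 and 5 give the time and space bounds, and Section 6 concludes.

## 2. Automatic Differentiation.

For the cost bounds, we suppose that near the point of interest each $f_i$, and $F$, is evaluated by a straight-line program. Each operation creates a new variable by

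$$v:=\alpha\pm\beta,\qquad v:=\alpha\beta\qquad\text{or}\qquad v:=\phi(\alpha),$$

where $\alpha,\beta$ are earlier variables or constants and $\phi$ is a twice continuously differentiable library function. The outputs are distinct variables. Division is a reciprocal followed by a product.

The unit of cost is one multiply-and-add. A lone sum, product or reciprocal also costs one unit. Copies, sign changes and comparisons are free. If $\phi$ costs $\omega\ge1$ units, we assume that $\phi,\phi',\phi''$ together cost at most $4\omega$. This holds, for example, for the reciprocal, the exponential and the logarithm.

*Forward accumulation* replaces each variable by a *doublet* $(v,\dot v)$, where $\dot v$ is a row of directional derivatives propagated by the chain rule. *Reverse accumulation* gives each variable an adjoint $\bar v$. The adjoints of the outputs are seeded with a vector $\lambda$, and the others start at zero. The operations are then visited in reverse order, and $\bar v\,\partial v/\partial\alpha$ is added to $\bar\alpha$ for each argument $\alpha$ of $v$. The combination of the two is well known [3]; we include a proof to account for the constants.

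**Lemma 2.1.** Let $f:R^r\to R^d$, $r\ge1$, have a program with $W$ operations and cost $T$. A forward pass in doublets from $(y,I_r)$ gives $J=f'(y)$. A subsequent reverse pass in doublets, seeded with $(\lambda,E)$ where $E\in R^{d\times r}$, gives

$$\Big(J^T\lambda,\quad J^TE+\lambda\cdot f''(y)\Big),$$

where $\lambda\cdot f''$ denotes the Hessian of $\lambda^Tf$. The two passes cost at most $(6r+3)T$, and need at most $2(r+2)W$ stores beyond those attached to the inputs. A single product $J\dot y$ can be had from a forward pass alone, at cost at most $5T$.

**Proof:** The reverse step for $v$ eliminates $dv$ from the linear form $\sum\bar v\,dv$ by the chain rule. This form begins as $\lambda^Tdf$ and ends as $\bar y^Tdy$. So in ordinary arithmetic the two passes compute $(y,\lambda)\mapsto f'(y)^T\lambda$. Doublet arithmetic differentiates this map with $\dot y=I_r$ and $\dot\lambda=E$, which gives the formula.

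A sum or product leads to at most three doublet operations, namely itself and two adjoint updates. Each costs at most $2r+1$. A library call needs $\phi,\phi',\phi''$ and

$$\dot v:=\phi'\dot\alpha,\qquad \bar\alpha\mathrel{+}=\phi'\bar v,\qquad \dot{\bar\alpha}\mathrel{+}=\phi'\dot{\bar v}+(\phi''\bar v)\dot\alpha,$$

at cost at most $4\omega+3r+2\le(6r+3)\omega$. Each operation stores two doublets and at most two further numbers $\phi',\phi''$. In a forward pass with a single direction, a sum or product costs at most $3$ and a library call at most $4\omega+1\le5\omega$.

QED

## 3. Pantoja's Algorithm.

**Notation.** Let $J_i$ be the $q\times(q+p)$ Jacobian of $f_i$ with respect to $(x_i,u_i)$. All derivatives are taken on the trajectory found in Step 1 below. We write $u,\bar u,c,t,w$ for the vectors with blocks $u_i,\bar u_i,c_i,t_i,w_i$, and put $C=\mathrm{diag}(C_0,\dots,C_{N-1})$. The $C_i$ are the *pivot blocks*.

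**Algorithm 3.1. (Pantoja)** The controls $u_i$ are given.

*Step 1.* Compute $x_1,\dots,x_N$.

*Step 2.* Put $\bar x_N=a_N=\nabla F(x_N)$ and $D_N=F''(x_N)$.

*Step 3.* For $i=N-1,\dots,0$ form

$$\begin{bmatrix}\bar x_i\\ \bar u_i\end{bmatrix}=J_i^T\bar x_{i+1},\qquad 
\begin{bmatrix}A_i&B_i^T\\ B_i&C_i\end{bmatrix}=J_i^TD_{i+1}J_i+\bar x_{i+1}\cdot f_i''. \tag{1}$$

Report failure if $C_i$ is singular. Otherwise form

$$\begin{bmatrix}e_i\\ c_i\end{bmatrix}=J_i^Ta_{i+1},\qquad [K_i\mid k_i]=C_i^{-1}[B_i\mid c_i],\qquad [D_i\mid a_i]=[A_i\mid e_i]-B_i^T[K_i\mid k_i]. \tag{2}$$

*Step 4.* Put $s_0=0$, and for $i=0,\dots,N-1$ form

$$t_i=-K_is_i-k_i,\qquad s_{i+1}=J_i\begin{bmatrix}s_i\\ t_i\end{bmatrix}.$$

STOP

The matrix in (1) is symmetric whenever $D_{i+1}$ is, and then so is $D_i=A_i-B_i^TC_i^{-1}B_i$. Thus symmetry holds throughout, and (2) gives

$$B_i=C_iK_i,\qquad A_i=D_i+K_i^TC_iK_i,\qquad e_i=a_i+K_i^Tc_i. \tag{3}$$

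**Proposition 3.2.** (a) If Algorithm 3.1 does not fail, then $H$ is invertible, $\bar u=g$, and $Ht=-g$.

(b) $H$ is positive definite if and only if the algorithm does not fail and every $C_i$ is positive definite.

**Proof:** Move the origins so that the given controls, their states and their target value are all zero. Hold fixed everything computed in Steps 2 to 4. Now let $u$ vary near $0$, and let $x_i=x_i(u)$ be the states produced by the nonlinear dynamics. Thus $x_0=0$ and $x_i=O(|u|)$.

(a) Define functions of $u$ by

$$w_i=u_i+K_ix_i,\qquad V_i=\bar x_i^Tx_i+\tfrac12x_i^TD_ix_i.$$

By the chain rule, (1) gives the gradient and Hessian of $V_{i+1}$ as a function of $(x_i,u_i)$, and $(e_i,c_i)$ is the gradient of $a_{i+1}^Tx_{i+1}$. Taylor's theorem therefore gives

$$\begin{aligned}
a_{i+1}^Tx_{i+1}&=e_i^Tx_i+c_i^Tu_i+o(|u|),\\
V_{i+1}&=\bar x_i^Tx_i+\bar u_i^Tu_i+\tfrac12\big(x_i^TA_ix_i+2u_i^TB_ix_i+u_i^TC_iu_i\big)+o(|u|^2).
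\end{aligned}\tag{4}$$

On substituting (3), these become

$$\begin{aligned}
a_{i+1}^Tx_{i+1}-a_i^Tx_i&=c_i^Tw_i+o(|u|),\\
V_{i+1}-V_i&=\bar u_i^Tu_i+\tfrac12w_i^TC_iw_i+o(|u|^2).
\end{aligned}\tag{5}$$

Sum over $i$. Since $x_0=0$, the left sides telescope to $a_N^Tx_N$ and $V_N$, which are the first and second order Taylor polynomials of $F$, evaluated at $x_N$. Hence

$$z=c^Tw+o(|u|),\qquad z=\bar u^Tu+\tfrac12w^TCw+o(|u|^2).$$

Let $L$ be the Jacobian of $u\mapsto w$ at $0$. It is unit lower triangular, because $x_i$ depends only on $u_0,\dots,u_{i-1}$. Inserting $w=Lu+o(|u|)$ and reading off the Taylor coefficients of $z$, we find

$$g=\bar u=L^Tc,\qquad H=L^TCL. \tag{6}$$

In particular $H$ is invertible. By the chain rule, the vector $s_i$ of Step 4 is the derivative of $x_i$ in the direction $t$. So $(Lt)_i=t_i+K_is_i=-C_i^{-1}c_i$, and

$$Ht=L^TCLt=-L^Tc=-g.$$

(b) If there is no failure, (6) shows that $H$ is positive definite exactly when $C$ is. Suppose instead that the algorithm fails at stage $j$, and restrict $u$ by $u_0=\dots=u_{j-1}=0$. Then $x_j=0$, so for $i=j$ the second line of (4) is already the second line of (5), with $V_j=0$ and $w_j=u_j$. Summing over $i\ge j$ as before shows that the principal submatrix of $H$ belonging to $u_j,\dots,u_{N-1}$ is congruent to $\mathrm{diag}(C_j,\dots,C_{N-1})$. This submatrix is therefore singular, and $H$ is not positive definite.

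QED

Note that the second derivatives of $x_i(u)$ are never calculated. They could contribute to the Hessian only through the terms $\bar x_i^Tx_i$, and these telescope exactly.

The same proof covers the test for eigenvalues above a threshold $\sigma$. Replace each $C_i$ by $C_i-\sigma I$ as soon as it is formed. The second lines of (4) and (5) then hold with $\frac12\sigma|u_i|^2$ subtracted on the left, so the sum expands $z-\frac12\sigma|u|^2$. Proposition 3.2 follows with $H-\sigma I$ in place of $H$.

## 4. Implementation using AD.

The quantities in (1) are exactly the output of Lemma 2.1 for the seed $(\bar x_{i+1},D_{i+1}J_i)$. This observation of Christianson [5] gives the implementation.

**Algorithm 4.1. (Pantoja with AD)**

*Step 1.* Compute and keep $x_1,\dots,x_N$.

*Step 2.* Apply Lemma 2.1 to $F$ with seed $(1,0)$, obtaining $\bar x_N=a_N$ and $D_N$.

*Step 3.* For $i=N-1,\dots,0$, obtain $J_i$ from a forward pass through $f_i$. Obtain (1) from a reverse pass with seed $(\bar x_{i+1},D_{i+1}J_i)$. Factorize $C_i$ by Gaussian elimination with row interchanges, reporting failure if it is singular, and evaluate (2). Keep $J_i,\bar u_i,K_i,k_i$.

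*Step 4.* Carry out Step 4 of Algorithm 3.1, writing $t_i$ over $k_i$.

STOP

To test definiteness, omit the row interchanges and stop at the first scalar pivot that is not positive. A symmetric matrix is positive definite exactly when all these pivots are positive. By Proposition 3.2(b), this decides whether $H$ is positive definite at no extra cost.

From now on, let $W$ be the largest number of operations in the program for any one $f_i$ or $F$, and put

$$P=p^3/3+p^2(q+1)+2p(q+1)^2+(q+1)^3<(p+q+1)^3.$$

Like the counts in [5], our storage counts leave out the $O((p+q)^2)$ workspace for the inputs and matrices of the current step, which is reused at every step. The given controls are counted only where mentioned.

**Proposition 4.2.** In the model of Section 2, Algorithm 4.1 carries out Algorithm 3.1 for less than the cost of $6(p+q+1)$ evaluations of $z$, plus at most $P$ multiply-and-add operations per time step. Apart from the workspace, it needs at most

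$$2(p+q+2)W+(q+1)(2p+q)N$$

floating point stores.

**Proof:** Lemma 2.1 shows that the two algorithms compute the same quantities. Each $f_i$, and $F$, undergoes at most one ordinary evaluation and one pair of doublet passes with $r\le p+q$. Together these cost at most $6(p+q)+4$ evaluations of $z$.

With $m=q+1$, the remaining work in one time step is bounded as follows.

| Task | Cost |
|---|---|
| Factors of $C_i$, with reciprocals of the pivots | $p^3/3+p$ |
| $K_i$ and $k_i$ | $p^2m$ |
| $D_{i+1}J_i$ and $J_i^Ta_{i+1}$ | $mq(p+q)$ |
| $D_i$ and $a_i$ | $mqp$ |
| $t_i$ and $s_{i+1}$ | $q(2p+q)$ |

The last three entries add up to $(m+1)q(2p+q)=(m^2-1)(2p+q)$. This is less than $2pm^2+m^3-2p$, so the total is less than $P-p$.

The doublet passes handle one program at a time, and so share $2(p+q+2)W$ stores. For each time step we keep a state and $J_i,\bar u_i,K_i,k_i$. These occupy $q+q(p+q)+p+pq+p=(q+1)(2p+q)$ stores.

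QED

The $p$ operations to spare pay for the shift $C_i-\sigma I$, so the same bounds hold for the threshold test.

## 5. Checkpointing.

Most of the stored quantities can be recomputed when they are wanted. This technique goes back to [14][7], and we apply it as in [5].

Let $n=\lceil\sqrt N\,\rceil$; in [5] it is assumed that $N=n^2$. Divide the time steps into at most $n$ consecutive segments of at most $n$ steps each. The *checkpoint* of a segment consists of the state $x$ at its beginning and the values $\bar x,a,D$ at its end.

To *sweep* a segment, start from its checkpoint, recompute its states, and perform Step 3 of Algorithm 4.1 on it, discarding each $J_i$ after use. The values $x_i,K_i,k_i$ overwrite those of the previous sweep. A sweep ends with the values $\bar x,a,D$ that complete the checkpoint of the preceding segment.

**Algorithm 5.1. (Pantoja with AD and checkpointing)**

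*Step 1.* Compute the states, keeping the first state of each segment.

*Step 2.* Perform Step 2 of Algorithm 4.1, which completes the last checkpoint.

*Step 3.* Sweep the segments from last to first, keeping all the checkpoints.

*Step 4.* Put $s_0=0$ and take the segments from first to last. Sweep each one again, and then perform Step 4 of Algorithm 3.1 on it. Obtain each $s_{i+1}$ by a forward pass through $f_i$ in the single direction $(s_i,t_i)$.

STOP

**Proposition 5.2.** In the model of Section 2, Algorithm 5.1 carries out Algorithm 3.1 for less than the cost of $12(p+q)+15$ evaluations of $z$, plus at most $2P$ multiply-and-add operations per time step. Apart from the workspace and $3pN$ stores for $u,\bar u,t$, it needs at most

$$2(p+q+2)W+(p+q+2)(q+1)\,n$$

floating point stores.

**Proof:** Every sweep applies the recurrences of Algorithm 4.1 to the same data, so the results are unchanged. Each $f_i$ is evaluated once in Step 1, takes part in two sweeps, and has one further forward pass. By Lemma 2.1, its cost is multiplied by at most

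$$1+2\big(6(p+q)+4\big)+5=12(p+q)+14.$$

The cost of $F$ is multiplied by at most $6q+3$. No task in the table of Section 4 is performed more than twice per time step.

The doublet passes need the same space as before. Since $D$ is symmetric, a checkpoint occupies $3q+q(q+1)/2$ stores. One step of the current segment needs $q+p(q+1)$ stores for $x_i,K_i,k_i$. There are at most $n$ records of each kind, and the two sizes add up to

$$(p+q+2)(q+1)-\tfrac12(q^2-3q+4)<(p+q+2)(q+1).$$

QED

For fixed $p,q,W$ the whole storage, workspace included, is thus $3pN+O(\sqrt N)$. This is below $4pN$ for all large $N$.

## 6. Conclusions.

The correctness of Pantoja's algorithm comes down to the two telescoping identities (5). Their sums give the factorization (6), from which the Newton property, the invertibility of $H$ and the definiteness test all follow. Christianson's time and space bounds are then obtained by counting.

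Since nothing is minimized in the argument, indefinite pivot blocks need no special treatment. Indeed, whenever the algorithm does not fail, (6) also shows that $\det H=\prod_i\det C_i$, and that $H$ has exactly as many negative eigenvalues as all the $C_i$ together. The proof of Proposition 3.2 applies unchanged when the numbers of states and controls vary from step to step.
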